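\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\lb}{\bar\lambda}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{\bf Minimax posterior contraction under hidden confounding}
\author{Claude}
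\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Datasets from several environments can identify causal effects despite hidden confounders, but every new dataset brings its own unknown covariate distribution. The contraction theorem available for Bayesian Generative Invariance is proved with these distributions held at their true values, in fixed dimension and with a logarithmic loss. We give a finite-sample theorem for a hierarchical posterior in which all nuisance parameters are integrated out. With $p$ covariates, $E\ge p+1$ environments, $n\ge2$ observations in each, and heterogeneity $h$, the posterior contracts at rate $\{p/(nEh)+p/(n^2Eh^2)\}^{1/2}$. The prior does not depend on $h$, and the data may be non-Gaussian and heteroskedastic. Both the rate and the tail exponent are minimax optimal up to constants. Under Gaussian errors and invariant confounding, credible intervals for causal contrasts have asymptotically exact coverage whenever this rate tends to zero, with no further restriction on the dimension.
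\end{abstract}

\section{Introduction}

A regression fitted in one population may predict poorly in another when unobserved variables affect both the covariates $X\in\R^p$ and the response $Y\in\R$. Data from several sources offer a remedy: if the sources shift the mean of $X$ and have no direct effect on $Y$, their differences reveal the causal slope. It is then natural to ask how much a Bayesian analyst learns from each additional source, especially when the sources are numerous, small and similar to one another.

Generative Invariance (GI) describes this situation through a causal slope and a second vector that absorbs the confounding \citep{gi}. \citet{source} give GI a hierarchical Bayesian formulation. Their Theorem~2 states that, with $E$ environments of size $n$, the posterior contracts at rate $(nE\,c_{\rm in})^{-1/2}$ up to a logarithmic factor, where $c_{\rm in}$ measures the diversity of the environment means. The dimension is fixed, and the proof evaluates the likelihood at the true nuisance parameters. It therefore describes an analyst who knows all $E$ covariate means. When $E$ grows, these means are incidental parameters in the sense of \citet{ns}, and integrating them out changes the problem.

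Other Bayesian treatments of multiple environments select predictors whose conditional relation with the response is invariant \citep{wu,beir}. In particular, \citet{beir} obtain a contraction rate of order $\sqrt{|I_0|\log N/N}$ for an invariant set $I_0$ and total sample size $N$. They take the noise variances as known, require every environment to hold a fixed fraction of the data, and assume that the invariant predictors are unconfounded.

The closest results come from the literature on many instrumental variables, since the environment label is an instrument. \citet{bekker} found the variance of limited information maximum likelihood (LIML) when the number of instruments is proportional to the sample size. With a fixed number of regressors, LIML is consistent once the concentration parameter dominates the square root of the number of instruments \citep{cs}, and \citet{ms} show that this condition is necessary. Equal group sizes protect LIML against heteroskedasticity \citep{bvdp,hausman}. \citet{ci} introduced a Gaussian random-effects prior for the first stage. For one regressor, \citet{kolesar} proved that the resulting likelihood is maximized at LIML and that its curvature gives Bekker's variance. More recently, \citet{schur} constructed consistent estimators from many small experiments with unpaired data, in fixed dimension. Our prior builds on the random-effects idea and on the observation about equal group sizes. The results just cited are asymptotic statements about estimators and tests, and we know of no finite-sample contraction theorem for the corresponding posterior.

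The present paper supplies such a theorem, uniformly in $n$, $E$, $p$ and the heterogeneity $h\asymp c_{\rm in}$. The posterior is governed by the effective sample size
\begin{equation}\label{eq:I}
\I=nEh\cdot\frac{nh}{1+nh}.
\end{equation}
Its expected mass beyond distance $r\le1$ from the truth is at most $C\exp(p-c\,\I r^2)$ (Theorem~\ref{thm:rate}). For $nh\ge1$, this gives the rate of \citet{source} without the logarithm, without knowledge of the nuisances, and with the optimal dependence on $p$. For $nh<1$ the second factor in \eqref{eq:I} slows the rate, and no procedure avoids this (Theorem~\ref{thm:lower}). We also prove a Bernstein--von Mises theorem for causal contrasts whose only growth condition is $p/\I\to0$, the condition needed for consistency itself (Theorem~\ref{thm:bvm}). The treatment of the nuisances matters for these conclusions: with a separate covariance matrix for each environment, the hierarchical posterior can be inconsistent even when the true matrices are supplied (Proposition~\ref{prop:fail}).

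\section{Method}\label{sec:method}

We observe $Z_{ei}=(X_{ei},Y_{ei})\in\R^{p+1}$ for $e=1,\dots,E$ and $i=1,\dots,n$. Throughout, $n\ge2$ and $E\ge p+1$; fewer environment means cannot span $\R^p$ affinely. Put
\[
N=nE,\qquad k=E-1,\qquad m=N-E,\qquad \nu=k+m,\qquad \lb=k/\nu .
\]
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $|\cdot|$ applied to a matrix is its determinant, and subscripts $X$ and $Y$ select blocks. The likelihood of \citet{source} is
\begin{equation}\label{eq:M}
X_{ei}\sim\N_p(\mu_e,\Sigma_e),\qquad
Y_{ei}\mid X_{ei}\sim\N\bigl(\alpha+\gamma^\top X_{ei}+K^\top(X_{ei}-\mu_e),\ \sigma^2\bigr),
\end{equation}
with parameter of interest $w=(\alpha,\gamma,K)\in\R^{2p+1}$.

We keep their Gaussian hierarchy for the means and fit a single covariance matrix:
\[
\mu_1,\dots,\mu_E\mid\mu_\circ,\Sigma_\mu\ \overset{\rm iid}{\sim}\ \N_p(\mu_\circ,\Sigma_\mu),\qquad \Sigma_1=\dots=\Sigma_E=\Sigma .
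\]
These are choices of prior. In our theorems the true means are deterministic and the true covariances may all differ. Define
\[
v=\sigma^2+K^\top\Sigma K,\qquad \rho=\Sigma K/v,\qquad \Psi=\Sigma-v\rho\rho^\top,\qquad \Lambda=\Psi+n\Sigma_\mu .
\]
In the fitted model, the structural error $\varepsilon=Y-\alpha-\gamma^\top X$ is $\N(0,v)$ and is independent of $X-\rho\varepsilon\sim\N_p(\mu_e,\Psi)$. Our \emph{reference prior} is flat on locations and slopes and of Jeffreys type on the three variance components:
\begin{equation}\label{eq:prior}
d\alpha\,d\gamma\,d\rho\,d\mu_\circ\ \frac{dv}{v}\ \frac{d\Psi}{|\Psi|^{(p+1)/2}}\ \frac{d\Lambda}{|\Lambda|^{(p+1)/2}}\ 1\{\Lambda\succ\Psi\succ0\}.
\end{equation}
In the original coordinates it gives $K$ the Cauchy prior of \citet{zs}; see Supplement~B. More generally, we multiply \eqref{eq:prior} by a bounded measurable function $g\ge0$ of $\vartheta=(w,\sigma^2,\Sigma)$. For example, $g=\exp\{-\|w\|^2/(2\tau^2)\}$ adds ridge shrinkage. We write $\Pi$ for the resulting posterior and $\Pi_0$ for the posterior with $g=1$, leaving the conditioning on the data implicit.

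The reference posterior can be written down explicitly. With $\bar Z_e$ the environment averages and $\bar Z$ the overall average, let
\[
B=n\sum_e(\bar Z_e-\bar Z)(\bar Z_e-\bar Z)^\top,\qquad
W=\sum_{e,i}(Z_{ei}-\bar Z_e)(Z_{ei}-\bar Z_e)^\top,\qquad T=B+W.
\]
Suppose that $W\succ0$ and $\operatorname{rank}B\ge p$. This holds almost surely when the observations have densities; for other samples, the posteriors may be defined arbitrarily. Choose $F=(t_0,\dots,t_p)$ such that
\[
F^\top TF=I,\qquad F^\top BF=\diag(\lambda_0,\dots,\lambda_p),\qquad 0\le\lambda_0\le\dots\le\lambda_p<1,\quad\lambda_1>0.
\]
Associate with $(\gamma,\rho)$ the quantities
\[
\theta=(-\gamma,1),\qquad d=(\rho,1+\gamma^\top\rho),\qquad J=(I_p,0)-\rho\theta^\top,
\]
so that $\theta^\top d=1$ and the rows of $J$ span $d^\perp$. Let $y=(y_0,\dots,y_p)$ be the unit vector proportional to $F^\top d$ with $y_0>0$, which is defined for almost every $(\gamma,\rho)$. Set
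\[
P(y)=\sum_{j=1}^p\frac{\lambda_j-\lambda_0}{1-\lambda_j}\,y_j^2,\qquad
Q(y)=\sum_{j=1}^p\frac{\lambda_j-\lambda_0}{\lambda_j}\,y_j^2 .
\]
Finally, let $q(y)$ be the probability that $\Lambda\succ\Psi$ under the independent Wishart laws
\begin{equation}\label{eq:wishart}
\Psi^{-1}\sim\mathcal W_p\bigl(m,(JWJ^\top)^{-1}\bigr),\qquad
\Lambda^{-1}\sim\mathcal W_p\bigl(k,(JBJ^\top)^{-1}\bigr).
\end{equation}
This probability depends on $J$ only through its row space, and hence only on $y$.

\begin{prop}[Closed form]\label{prop:form}
The posterior $\Pi_0$ is proper and has the following description.
\begin{enumerate}
\item[(a)] With respect to surface measure on the half sphere, $y$ has density proportional to
\[
f(y)=q(y)\,\{1+P(y)\}^{-m/2}\{1-Q(y)\}^{-k/2}.
\]
\item[(b)] Given $y$, $\theta$ is distributed as $Fx/(Fx)_Y$, where $x=y+\xi/\chi$ and the variables $\xi\sim\N(0,I-yy^\top)$ and $\chi^2\sim\chi^2_{\nu-p}$ are independent.
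\item[(c)] Given $(\gamma,\rho)$, we have $v\sim\theta^\top T\theta/\chi^2_\nu$ and $\alpha\mid v\sim\N(\theta^\top\bar Z,v/N)$. Independently, $(\Psi,\Lambda)$ has the law \eqref{eq:wishart} conditioned on $\Lambda\succ\Psi$.
\end{enumerate}
\end{prop}

The $Ep$ mean parameters and the two covariance matrices are thus removed exactly. What remains is a density on a $p$-dimensional sphere, which we compare with a Gaussian density by a concavity argument. This is why only $p$ appears as a dimension in the bounds below.

\subsection{Credible intervals for causal effects}\label{sec:sel}

Questions about causal parents concern contrasts $u^\top\gamma$, such as a single coordinate. Their posterior will be centered at the LIML estimator $\hat\gamma$ \citep{ar}, defined by $\hat\theta=(-\hat\gamma,1)\propto t_0$. Its spread will be described by
\begin{equation}\label{eq:V}
\hat V=\hat v\,\bigl\{(1-2\lb)\hat G^{-1}+\lb(1-\lb)\hat G^{-1}\hat T\hat G^{-1}\bigr\},
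\end{equation}
where
\[
\hat v=\hat\theta^\top T\hat\theta/\nu,\qquad \hat G=(B-\lambda_0T)_{XX},\qquad \hat T=(T-Tt_0t_0^\top T)_{XX}.
\]
This is a form of the variance estimator of \citet{bekker}. The analyst does not need to compute it, because the posterior quantiles already contain the correction for many environments.

\subsection{Finite-sample theory and asymptotics}\label{sec:theo}

We first describe the data-generating law. The theorems of this section are proved in Supplement~A.

\begin{ass}[Ground truth]\label{ass:truth}
The $Z_{ei}$ are independent and identically distributed within environments, with $\E Z_{ei}=(\mu_e^\star,\ \alpha^\star+\gamma^{\star\top}\mu_e^\star)$, and different environments are independent. For a constant $L\ge18$ and all $z\in\R^{p+1}$,
\begin{gather*}
\E\exp\{z^\top(Z_{ei}-\E Z_{ei})\}\le\exp(L\|z\|^2/2),\qquad
\Omega^\star:=\frac1E\sum_e\operatorname{Cov}(Z_{e1})\succeq I/L,\\
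|\alpha^\star|\le L,\qquad\|\gamma^\star\|\le L,\qquad \Bigl\|\frac1E\sum_e\mu_e^\star\mu_e^{\star\top}\Bigr\|\le L .
\end{gather*}
\end{ass}

\begin{ass}[Heterogeneity]\label{ass:het}
With $\bar\mu=E^{-1}\sum_e\mu_e^\star$ and some $h\in(0,1]$,
\[
M:=\frac1E\sum_e(\mu_e^\star-\bar\mu)(\mu_e^\star-\bar\mu)^\top\succeq hI_p .
\]
\end{ass}

The remaining true values are defined by
\[
\Sigma^\star=\Omega^\star_{XX},\qquad K^\star=(\Sigma^\star)^{-1}\Omega^\star_{XY}-\gamma^\star,\qquad
\sigma^{\star2}=\Omega^\star_{YY}-\Omega^\star_{YX}(\Sigma^\star)^{-1}\Omega^\star_{XY},
\]
and they determine $v^\star,\rho^\star,\Psi^\star,\theta^\star,d^\star,J^\star$. If the data follow \eqref{eq:M}, then $K^\star$ and $\sigma^{\star2}$ are the parameters of that model and $\Sigma^\star$ is the average of the $\Sigma_e$. Assumption~\ref{ass:truth} also permits the confounding to vary across environments. Write
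\[
\dist(\vartheta,\vartheta^\star)=\|w-w^\star\|+|\sigma^2-\sigma^{\star2}|+\|\Sigma-\Sigma^\star\|,\qquad
\omega(r)=\log\frac{\sup g}{\inf\{g(\vartheta):\dist(\vartheta,\vartheta^\star)\le r\}} .
\]

\begin{thm}[Posterior contraction]\label{thm:rate}
There are constants $C,c>0$, depending only on $L$, such that under Assumptions~\ref{ass:truth} and~\ref{ass:het}, for all $p\ge1$, $n\ge2$, $E\ge p+1$ and $0<r\le1$,
\begin{equation}\label{eq:main}
\E\,\Pi\bigl(\dist(\vartheta,\vartheta^\star)>r\bigr)\le C\exp\bigl\{p+\omega(r)-c\,\I r^2\bigr\}.
\end{equation}
In particular, if $\omega(1)=O(p)$ and $p/\I\to0$, the posterior of $w$ contracts at the rate
\[
\sqrt{\frac p\I}=\sqrt{\frac{p}{nEh}+\frac{p}{n^2Eh^2}} .
\]
\end{thm}

The reference prior has $\omega=0$, and ridge shrinkage has $\omega(1)\le C/\tau^2$. Neither uses $h$, so the posterior adapts to the unknown strength of identification.

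\begin{remark}
In \citet{source}, $2\sigma^{\star2}c_{\rm in}$ is the smallest eigenvalue of the quadratic form
\[
(\alpha,\gamma,K)\longmapsto(\alpha+\gamma^\top\bar\mu)^2+\gamma^\top M\gamma+(\gamma+K)^\top\Sigma^\star(\gamma+K).
\]
Hence $c_{\rm in}\asymp\min\{1,\lambda_{\min}(M)\}$, which is the best choice of $h$. When $nh\ge1$, the exponent $\I r^2$ has the order $c_{\rm in}nEr^2$ of their Theorem~2. Their radius $r\asymp\sqrt{\log N/N}$ gives a polynomial tail, as in that theorem, while for fixed $p$ and $h$ the bound \eqref{eq:main} tends to zero as soon as $r\sqrt N\to\infty$. Markov's inequality turns \eqref{eq:main} into a statement holding with high probability.
\end{remark}

The next result shows that neither the rate nor the order of the exponent can be improved. It covers every posterior and, through point masses, every estimator.

\begin{thm}[Optimality]\label{thm:lower}
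Let $\mathcal P$ consist of the laws \eqref{eq:M} with $\Sigma_e=I_p$ and $\sigma=1$ that satisfy Assumptions~\ref{ass:truth} and~\ref{ass:het}. There are absolute constants $C,c>0$ such that, for every data-dependent probability measure $\tilde\Pi$ and every $0<r\le c$,
\[
\sup_{\mathcal P}\E\,\tilde\Pi\bigl(\|\gamma-\gamma^\star\|>r\bigr)\ge\tfrac18\exp(-C\I r^2).
\]
If also $\I r^2\le cp$, the supremum is at least $1/4$.
\end{thm}

We turn to the shape of the posterior. One more assumption is needed to match it with the sampling distribution of its center.

\begin{ass}[Invariant confounding]\label{ass:inv}
Each error $\varepsilon_{ei}=Y_{ei}-\alpha^\star-\gamma^{\star\top}X_{ei}$ is $\N(0,v^\star)$ and is independent of $X_{ei}-\rho^\star\varepsilon_{ei}$.
\end{ass}

Under \eqref{eq:M}, this holds whenever $\operatorname{Cov}(X_{ei},\varepsilon_{ei})=\Sigma_eK^\star$ is the same for all $e$, which is the inner-product invariance used by GI.

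\begin{thm}[Bernstein--von Mises and coverage]\label{thm:bvm}
Consider any sequence of problems satisfying Assumptions~\ref{ass:truth} and~\ref{ass:het} with $L$ fixed and $p/\I\to0$. Suppose that, for some radii $r\le1$ with $\I r^2/p\to\infty$, we have $\omega(r)=O(p)$ and $g(\vartheta)/g(\vartheta^\star)\to1$ uniformly on $\{\dist(\vartheta,\vartheta^\star)\le r\}$. Let $\Phi$ be the standard normal distribution function.
\begin{enumerate}
\item[(a)] With probability tending to one, $\|\hat V\|\le C/\I$. Moreover,
\[
\sup_{u\ne0}\ \sup_{z\in\R}\Bigl|\Pi\Bigl(u^\top(\gamma-\hat\gamma)\le z\sqrt{u^\top\hat Vu}\Bigr)-\Phi(z)\Bigr|\xrightarrow{\ \PP\ }0 .
\]
\item[(b)] If Assumption~\ref{ass:inv} also holds, then
\[
\sup_{u\ne0}\ \sup_{z\in\R}\Bigl|\PP\Bigl(u^\top(\hat\gamma-\gamma^\star)\le z\sqrt{u^\top\hat Vu}\Bigr)-\Phi(z)\Bigr|\longrightarrow0 .
\]
Consequently, the coverage of the equal-tailed credible interval for $u^\top\gamma$ converges to its nominal level, uniformly in $u\neq0$.
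\end{enumerate}
\end{thm}

The condition on $g$ holds for the reference prior and for ridge shrinkage with fixed $\tau$, however $p$ grows. The theorem also calibrates the selection rule of \citet{source}, which declares $j$ a parent when $\min\{\Pi(\gamma_j<0),\Pi(\gamma_j>0)\}$ falls below a level $a\in(0,1/2)$. Under the conditions of part~(b), a covariate with $\gamma_j^\star=0$ is selected with probability tending to $2a$, and one with $|\gamma_j^\star|\sqrt{\I}\to\infty$ is selected with probability tending to one.

\subsection{The boundary of identifiability}

Theorems~\ref{thm:rate} and~\ref{thm:lower} locate two transitions as the environments become more alike. The first occurs at $h\asymp1/n$, where the differences between environment means become comparable to the sampling error of each average. Above this level $\I\asymp nEh$, and ignorance of the means costs only a constant. Below it $\I\asymp n^2Eh^2$, so that doubling the size of every environment is worth as much as quadrupling their number.

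The second transition concerns consistency. Since $p<E$,
\[
p/\I\to0\quad\Longleftrightarrow\quad nh\sqrt{E/p}\to\infty .
\]
The posterior is uniformly consistent under this condition, and no procedure is uniformly consistent without it. For example, take $p=1$, $n=2$ and $h=E^{-1/2}$. The rate $(nEh)^{-1/2}$ then tends to zero polynomially, yet $\I\le4$. That rate therefore cannot hold uniformly over weak heterogeneity once the means are unknown. At the other extreme, with the minimal number $E=p+1$ of environments, the condition is $nh\to\infty$ whatever the dimension.

\section{Results for environment-specific covariances}

Fitting one covariance matrix to heteroskedastic data may look like a needless misspecification. \citet{source} instead insert an estimate of each $\Sigma_e$ into the likelihood. The following analytical example shows that this strategy can fail even in the ideal case where the estimates are exact.

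\begin{prop}[Inconsistency without pooling]\label{prop:fail}
Let $p=1$ and fix $n\ge2$. Generate data from \eqref{eq:M} with $w^\star=(0,1,-1)$, $\sigma=1$, and $(\mu_e^\star,\Sigma_e)$ running periodically through
\[
(1,1),\quad(-1,1),\quad(0,\tfrac12),\quad(0,\tfrac12).
\]
Fit \eqref{eq:M} using the true $\sigma$ and $\Sigma_e$, with $\mu_e\mid\Sigma_\mu$ independent $\N(\bar X,\Sigma_\mu)$, where $\bar X$ is the pooled covariate mean. Give $\Sigma_\mu$ any proper prior and, independently, give $w$ any proper prior with full support. Then there are a neighborhood $U$ of $w^\star$ and $c>0$ such that, almost surely, the posterior probability of $U$ is at most $\ee^{-cE}$ for all large $E$.
\end{prop}

Here $M\to1/2$, so Theorem~\ref{thm:rate} gives contraction at rate $E^{-1/2}$ for the pooled posterior on the same data. The difference comes from the weights. With separate covariances, the likelihood weights the environments unequally, and no single value of $\Sigma_\mu$ removes the resulting bias. With a pooled covariance and equal sample sizes, the noise cancels from $\E(B-\lb T)$ for all $\Sigma_1,\dots,\Sigma_E$. The example also shows that prior positivity near the true means and coefficients does not ensure consistency as $E\to\infty$.

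\section{Discussion}

We have determined, up to constants, how fast a posterior can learn the GI parameters from many environments, and have given a hierarchical prior that attains this speed without tuning. Under invariant Gaussian confounding, the same posterior yields calibrated intervals for causal contrasts throughout the region where uniformly consistent estimation is possible.

The theorems concern the priors of Section~\ref{sec:method}. They do not cover the particular combination of half-Cauchy and LKJ hyperpriors with environment-wise plug-in covariances implemented by \citet{source}. Equal sample sizes, which are also assumed in their contraction theorem, are used here to cancel the heteroskedasticity. Unequal sizes would probably require a Bayesian counterpart of the jackknife corrections of \citet{hausman}.

Theorem~\ref{thm:bvm} treats one contrast of $\gamma$ at a time, in Kolmogorov distance. We leave open the dimension at which a total variation approximation of the whole posterior breaks down. Another question is how to turn \eqref{eq:main} into a sharp coverage bound for predictions in a test domain whose covariate distribution must itself be estimated.

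\appendix
\section*{Supplement A: theorem proofs}

Constants $C,c>0$, including those implicit in $O(\cdot)$, depend only on $L$ and may change from line to line. We call a centered vector sub-Gaussian if it satisfies the moment generating function bound of Assumption~\ref{ass:truth}. Two standard facts will be used.
\begin{enumerate}
\item[(F1)] Let $s\ge p$, and let $x_1,\dots,x_l\in\R^{p+1}$ be independent and sub-Gaussian. With probability at least $1-C\ee^{-s}$, $\|x_1\|\le C\sqrt s$ and $\|\sum_i(x_ix_i^\top-\E x_ix_i^\top)\|\le C(\sqrt{ls}+s)$. With the same probability, $\|\Gamma_0\|\le C\sqrt s$ for a $(p+1)\times(p+1)$ random matrix such that $x^\top\Gamma_0z$ is sub-Gaussian for all unit $x,z$. These are the usual $1/4$-net bounds \citep[Sections 4.4 and 4.6]{vershynin}.
\item[(F2)] For $l\ge p$, all singular values of an $l\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt l$ with probability at least $1-2\ee^{-t^2/2}$ \citep[Theorem II.13]{ds}.
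\end{enumerate}

\subsection*{Proof of Theorem \ref{thm:rate}}

Fix $s$ with $p\le s\le c_0\I$, where $c_0=c_0(L)$ is sufficiently small. The constants in the next two lemmas do not depend on $c_0$. Put $\delta=\sqrt{s/\I}$ and $\Delta=\sqrt{ks}+s$. We repeatedly use
\begin{equation}\label{eq:elem}
\frac1\I=\frac1{Nh}+\frac{E}{(Nh)^2},\qquad \sqrt{s/N}\le\delta,\qquad \Delta\le2\delta Nh,\qquad \lb\le\frac1n\le\frac12,\qquad m\ge\frac N2 .
\end{equation}
The first lemma collects everything needed about the data. Let $\hat d=T\hat\theta/(\hat\theta^\top T\hat\theta)$.

\begin{lem}\label{lem:data}
On an event $\A_s$ of probability at least $1-C\ee^{-s}$:
\begin{enumerate}
\item[(a)] $\|W/m-\Omega^\star\|+\|\bar Z-\E\bar Z\|\le C\delta$ and $cNI\preceq W\preceq T\preceq CNI$; hence $1-\lambda_p\ge c$;
\item[(b)] $|\lambda_0-\lb|\le C\Delta/N\le C\delta h$, $\ \lambda_1-\lb\ge ch$, and $\hat G\succeq cNhI$;
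\item[(c)] $\hat\gamma$ is well defined and $\|\hat\gamma-\gamma^\star\|+\|\hat d-d^\star\|+|\hat v-v^\star|\le C\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
The vectors $\xi_{ei}=Z_{ei}-\E Z_{ei}$, $\zeta_e=n^{-1/2}\sum_i\xi_{ei}$ and $\zeta=E^{-1/2}\sum_e\zeta_e$ are sub-Gaussian. Let $U_\star=(I_p,\gamma^\star)^\top$, a $(p+1)\times p$ matrix, and define
\[
b_e=\sqrt n\,U_\star(\mu_e^\star-\bar\mu),\qquad H=\sum_eb_eb_e^\top=NU_\star MU_\star^\top,\qquad\Gamma=\sum_eb_e\zeta_e^\top .
\]
Since $\sum_eb_e=0$,
\[
B=H+\Gamma+\Gamma^\top+\sum_e\zeta_e\zeta_e^\top-\zeta\zeta^\top,\qquad
W=\sum_{e,i}\xi_{ei}\xi_{ei}^\top-\sum_e\zeta_e\zeta_e^\top .
\]
Write $\Gamma=H^{1/2}\Gamma_0$ with $\Gamma_0=(H^+)^{1/2}\Gamma$, where $H^+$ is the pseudoinverse. For unit $x$ we have $\sum_e(x^\top(H^+)^{1/2}b_e)^2\le1$, so (F1) applies to $\Gamma_0$. Using also $E\le2k$, we obtain an event $\A_s$ of the required probability on which
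\[
\|\Gamma_0\|+\|\zeta\|\le C\sqrt s,\qquad\|W-m\Omega^\star\|\le C\sqrt{Ns},\qquad
\Bigl\|\sum_e\zeta_e\zeta_e^\top-\zeta\zeta^\top-k\Omega^\star\Bigr\|\le C\Delta .
\]
Because $(1-\lb)k=\lb m$ and $\lb\sqrt{Ns}\le C\sqrt{ks}$, it follows that
\begin{equation}\label{eq:dec}
B-\lb T=(1-\lb)B-\lb W=(1-\lb)(H+\Gamma+\Gamma^\top)+R_0,\qquad\|R_0\|\le C\Delta .
\end{equation}
The inequality $2|z^\top\Gamma z|\le z^\top Hz/2+Cs\|z\|^2$ now gives
\begin{equation}\label{eq:sand}
H/4-C\Delta I\preceq B-\lb T\preceq2H+C\Delta I .
\end{equation}
Part (a) follows from these bounds and $\|H\|\le CN$.

The number $\lambda_0-\lb$ is the minimum of $z^\top(B-\lb T)z/z^\top Tz$. By \eqref{eq:sand} it is at least $-C\Delta/N$. It is at most $C\Delta/N$, since $H\theta^\star=0$. On the $p$-dimensional space $\mathcal X=\{z:z_Y=0\}$ we have $z^\top Hz\ge Nh\|z\|^2$. Thus \eqref{eq:elem}, \eqref{eq:sand} and the Courant--Fischer formula give $\lambda_1-\lb\ge ch$. For $z\in\mathcal X$ they also give $z^\top(B-\lambda_0T)z\ge z^\top Hz/8$. This proves (b), and shows that $t_0\notin\mathcal X$, so $\hat\gamma$ exists.

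Take $z=\theta^\star-\hat\theta\in\mathcal X$. As $(B-\lambda_0T)\hat\theta=0$ and $\Gamma^\top\theta^\star=0$, equation \eqref{eq:dec} yields
\[
\tfrac18\|H^{1/2}z\|^2\le z^\top(B-\lambda_0T)\theta^\star\le C\sqrt s\,\|H^{1/2}z\|+C\Delta\|z\| .
\]
Together with $\|z\|\le\|H^{1/2}z\|/\sqrt{Nh}$, this gives $\|z\|\le C\sqrt{s/(Nh)}+C\Delta/(Nh)\le C\delta$. Finally, $W\hat\theta=(1-\lambda_0)T\hat\theta$ implies
\[
\hat d=\frac{W\hat\theta}{\hat\theta^\top W\hat\theta},\qquad \hat v=\frac{1-\lb}{1-\lambda_0}\cdot\frac{\hat\theta^\top W\hat\theta}{m}.
\]
Comparison with $v^\star=\theta^{\star\top}\Omega^\star\theta^\star$ and $d^\star=\Omega^\star\theta^\star/v^\star$ proves (c).
\end{proof}

We now fix data in $\A_s$. For $1\le j\le p$, put
\[
a_j=\lambda_j-\lb,\qquad \tau_j=\frac{\nu(\lambda_j-\lambda_0)a_j}{\lambda_j(1-\lambda_j)},\qquad
\|y\|_\tau^2=\sum_{j=1}^p\tau_jy_j^2=mP(y)-kQ(y).
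\]
By Lemma~\ref{lem:data}, $a_j\ge ch$ and $|\lambda_0-\lb|\le C\delta a_j\le a_j/16$. Since $a^2/(\lb+a)$ increases with $a>0$,
\begin{equation}\label{eq:tau}
\tau_j\asymp\frac{\nu a_j^2}{\lambda_j}\ge\frac{cNh^2}{h+1/n}=c\,\I .
\end{equation}

\begin{lem}\label{lem:loc}
On $\A_s$, we have $q(y)\ge1-\ee^{-s}$ whenever $y_0^2\ge3/4$. Moreover, there is $C_1=C_1(L)\ge1$ such that $\Pi_0(\|y\|_\tau^2>C_1s)\le\ee^{-s}$.
\end{lem}

\begin{proof}
We begin with $q$. Let $\ell(y)$ be the largest number such that $JBJ^\top\succeq\ell(y)JWJ^\top$. Equivalently,
\begin{equation}\label{eq:ell}
\ell(y)=\min_{z\perp y,\ z\neq0}\frac{\sum_{j=0}^p\lambda_jz_j^2}{\sum_{j=0}^p(1-\lambda_j)z_j^2}.
\end{equation}
If $y_0^2\ge3/4$, every unit $z\perp y$ has $z_0^2\le1/4$, so $\sum_j\lambda_jz_j^2\ge\lb+a_1/2$. Hence $m\ell(y)\ge k+cNh$. By (F2) with $t=3\sqrt s$, the matrices in \eqref{eq:wishart} satisfy
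\[
\Lambda^{-1}\preceq(\sqrt k+4\sqrt s)^2(JBJ^\top)^{-1},\qquad
\Psi^{-1}\succeq(\sqrt m-4\sqrt s)^2(JWJ^\top)^{-1}
\]
with probability at least $1-\ee^{-s}$. These inequalities imply $\Lambda\succ\Psi$, because
\[
m\,\frac{(\sqrt k+4\sqrt s)^2}{(\sqrt m-4\sqrt s)^2}\le k+C\Delta<k+cNh .
\]

Next we bound the normalizing constant from below. If $\|y\|_\tau^2\le2p$, then $y_0^2\ge3/4$ by \eqref{eq:tau}. The inequalities $\log(1+P)\le P$ and $-\log(1-Q)\ge Q$ then give $f(y)\ge\frac12\exp(-\|y\|_\tau^2/2)$. Surface measure dominates Lebesgue measure in $(y_1,\dots,y_p)$, and $\PP(\chi_p^2\le2p)\ge1/2$. Therefore
\begin{equation}\label{eq:den}
\int f\ge\frac14\prod_{j=1}^p(2\pi/\tau_j)^{1/2}.
\end{equation}

For the upper bound, set $\lambda_\flat=\lambda_0$ if $\lambda_0\ge\lb/2$, and $\lambda_\flat=\lb$ otherwise. We claim that
\begin{equation}\label{eq:floor}
f(y)\le\ee^{Cs}\Bigl(y_0^2+\sum_{j\ge1}y_j^2\frac{1-\lambda_\flat}{1-\lambda_j}\Bigr)^{-m/2}
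\Bigl(y_0^2+\sum_{j\ge1}y_j^2\frac{\lambda_\flat}{\lambda_j}\Bigr)^{-k/2}.
\end{equation}
In the first case the two brackets equal $1+P$ and $1-Q$, and it suffices that $q\le1$. In the second case $\lb/2\le C\Delta/N$, which forces $k\le Cs$. The first bracket is then at most $1+P$, and the claim follows from inequality \eqref{eq:qbound} of Supplement~B.

The numbers $y_0^2,\dots,y_p^2$ sum to one. Applying Jensen's inequality to the logarithm of each bracket in \eqref{eq:floor}, we get
\[
f(y)\le\exp\Bigl\{Cs-\frac12\sum_{j\ge1}y_j^2\bigl(\phi(\lambda_j)-\phi(\lambda_\flat)\bigr)\Bigr\},\qquad
\phi(t)=-m\log(1-t)-k\log t .
\]
The function $\phi$ is convex with $\phi'(t)=\nu(t-\lb)/\{t(1-t)\}$. Hence $\phi(\lambda_j)-\phi(\lb)\ge\nu a_j^2/(2\lambda_j)$. If $\lambda_\flat\ge\lb$, convexity gives $\phi(\lambda_\flat)-\phi(\lb)\le\{\phi(\lambda_j)-\phi(\lb)\}/16$. If $\lambda_\flat<\lb$, then $\lb-\lambda_\flat\le\min\{a_j/16,\lb/2\}$, and so
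\[
\phi(\lambda_\flat)-\phi(\lb)\le\frac{2\nu(\lb-\lambda_\flat)^2}{\lb}\le\frac{\nu a_j^2}{16\max\{\lb,a_j\}}\le\frac{\nu a_j^2}{8\lambda_j}.
\]
In both cases $\phi(\lambda_j)-\phi(\lambda_\flat)\ge\nu a_j^2/(4\lambda_j)$. By \eqref{eq:tau}, there is thus $c_1>0$ such that, on the entire half sphere,
\[
f(y)\le\exp\{Cs-2c_1\|y\|_\tau^2\}.
\]
Since $\exp(-c_1\|z\|_\tau^2)$ is nonincreasing along rays,
\[
\int_{\|y\|=1}\ee^{-c_1\|y\|_\tau^2}\,dy\le(p+1)\int_{\|z\|\le1}\ee^{-c_1\|z\|_\tau^2}\,dz\le2(p+1)\prod_{j=1}^p\Bigl(\frac{\pi}{c_1\tau_j}\Bigr)^{1/2}.
\]
Dividing by \eqref{eq:den} and using $p\le s$ gives $\Pi_0(\|y\|_\tau^2>C_1s)\le\exp(Cs-c_1C_1s)$. A large $C_1$ completes the proof.
\end{proof}

We transfer this bound to $\vartheta$ through Proposition~\ref{prop:form}. On $\A_s$, the following statements hold together with $\Pi_0$-probability at least $1-C\ee^{-s}$.

By Lemma~\ref{lem:loc}, \eqref{eq:tau} and (F2), both $y$ and $x=y+\xi/\chi$ lie within $C\delta$ of $(1,0,\dots,0)$. The singular values of $\sqrt NF$ lie in $[c,C]$, the first column of $F^{-\top}$ is $Tt_0$, and we may choose the sign of $t_0$ so that $t_0=\hat\theta/\sqrt{\nu\hat v}$. Consequently,
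\begin{equation}\label{eq:lin}
\sqrt{\nu\hat v}\,Fx=\hat\theta+O(\delta),\qquad F^{-\top}y/\sqrt{\nu\hat v}=\hat d+O(\delta).
\end{equation}
Imposing the normalizations $\theta_Y=1$ and $\theta^\top d=1$ gives $\theta=\hat\theta+O(\delta)$ and $d=\hat d+O(\delta)$. By Lemma~\ref{lem:data}(c), $\gamma$, $\rho$ and $J$ are therefore within $C\delta$ of their true values.

It follows that $\theta^\top T\theta/\nu$, $\theta^\top\bar Z$ and $JWJ^\top/m$ are within $C\delta$ of $v^\star$, $\alpha^\star$ and $J^\star\Omega^\star J^{\star\top}=\Psi^\star$, respectively. By Proposition~\ref{prop:form}(c), (F2) and the Gaussian tail bound, the same is true of $v$, $\alpha$ and $\Psi$. Here conditioning on $\Lambda\succ\Psi$ at most doubles the exceptional probability, because $q(y)\ge1/2$. Finally, the maps
\[
\Sigma=\Psi+v\rho\rho^\top,\qquad K=v\Sigma^{-1}\rho,\qquad\sigma^2=v-K^\top\Sigma K
\]
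are $C$-Lipschitz within distance $c$ of the truth, since $I/L\preceq\Omega^\star\preceq LI$. We have shown that, for some $C_2=C_2(L)$,
\[
\E\,\Pi_0\bigl(\dist(\vartheta,\vartheta^\star)>C_2\sqrt{s/\I}\bigr)\le C\ee^{-s}\qquad(p\le s\le c_0\I).
\]

Given $r\le1$, take $s=\min\{c_0,C_2^{-2}\}\,\I r^2$. If $s\ge p$, the last display proves \eqref{eq:main} for $\Pi_0$. If $s<p$, the bound holds because $\ee^{p-s}>1$. For general $g$, write $\pi_r=\Pi_0(\dist(\vartheta,\vartheta^\star)>r)$. Since $d\Pi\propto g\,d\Pi_0$,
\[
\Pi\bigl(\dist(\vartheta,\vartheta^\star)>r\bigr)\le\frac{\ee^{\omega(r)}\pi_r}{\ee^{\omega(r)}\pi_r+1-\pi_r}\le\ee^{\omega(r)}\pi_r .
\]
This proves the theorem.\hfill$\square$

\subsection*{Proof of Theorem \ref{thm:lower}}

We randomize the means with a Gaussian law, a device familiar from lower bounds for singular subspaces \citep{cz}. Take $\alpha=0$, $K=-\gamma$ and $\|\gamma\|\le1$, so that $Z_{ei}\sim\N((\mu_e,\gamma^\top\mu_e),I)$. Let $O$ be an $E\times k$ matrix whose columns are orthonormal and orthogonal to the constant vector. Set $\sqrt n(\mu_1,\dots,\mu_E)^\top=O\Theta$ with $\Theta\in\R^{k\times p}$. Then $\bar\mu=0$ and $M=\Theta^\top\Theta/N$. After an orthogonal transformation, the data consist of the matrix $(\Theta,\Theta\gamma)$ plus standard Gaussian noise, together with independent variables whose law is free of the parameters. We define laws $\PP_\gamma$ in two cases.

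\emph{Case 1: $nh\ge1$ or $k<100p$.} Fix $\Theta$ with $\Theta^\top\Theta=NhI$. Then $\PP_\gamma\in\mathcal P$ and $\KL(\PP_\gamma\|\PP_0)=Nh\|\gamma\|^2/2$. Here $Nh\le2\I$ if $nh\ge1$, and $Nh<E\le100p$ otherwise.

\emph{Case 2: $nh<1$ and $k\ge100p$.} Let $a=8Nh/k$. Draw the rows of $\Theta$ independently from $\N(0,a(I+\gamma\gamma^\top)^{-1})$, and let $\PP_\gamma$ be the resulting mixture. By (F2) with $t=0.4\sqrt k$, we have $hI\preceq M\preceq18hI$, and hence a law in $\mathcal P$, except with probability $2\ee^{-0.08k}$. Under $\PP_\gamma$ the $k$ observed rows are independent centered normal vectors with covariance $(1+a)I-a\theta\theta^\top/\|\theta\|^2$. Thus
\[
\KL(\PP_\gamma\|\PP_0)=\frac{ka^2}{2(1+a)}\cdot\frac{\|\gamma\|^2}{1+\|\gamma\|^2}\le128\,\I\|\gamma\|^2 .
\]

In both cases $\KL(\PP_\gamma\|\PP_0)\le128(\I+p)\|\gamma\|^2$. A draw from $\tilde\Pi$ is a randomized estimator, so the usual testing inequalities apply \citep[Chapter 2]{tsybakov}. The ball of radius $24r$ contains a $3r$-separated set of at least $8^p$ points. For a small absolute $c'$, if $r\le c'$ and $\I r^2\le c'p$, each of these points has $\KL(\PP_\gamma\|\PP_0)\le(p/2)\log2$. By Fano's inequality, the average probability of an error larger than $r$ is at least
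\[
1-\frac{(p/2)\log2+\log2}{p\log8}\ge\frac12 .
\]
Removing the exceptional values of $\Theta$ in Case~2 costs at most $2\ee^{-8}$, leaving at least $1/4$.

If instead $\I r^2>c'p$, then $p\le\I/c'$. Compare $\gamma=0$ with a point of norm $3r$, for which $\KL\le C\I r^2$. The two error probabilities of any test sum to at least $\frac12\ee^{-\KL}$, so one of them is at least $\frac14\ee^{-C\I r^2}$. In Case~2 we have $\I\le2k$. For $r\le c$ with $c\le c'$ small enough, $C\I r^2\le0.04k$, and therefore $2\ee^{-0.08k}\le\frac18\ee^{-C\I r^2}$. Subtracting this exceptional probability finishes the proof.\hfill$\square$

\subsection*{Proof of Theorem \ref{thm:bvm}}

By Theorem~\ref{thm:rate}, both $\Pi$ and $\Pi_0$ give mass $1-o_\PP(1)$ to $\{\dist(\vartheta,\vartheta^\star)\le r\}$, where $g/g(\vartheta^\star)\to1$ uniformly. Their total variation distance is therefore $o_\PP(1)$, and it suffices to treat $\Pi_0$. Take $s=\sqrt{p\I}$, so that $s/p\to\infty$, $\delta\to0$ and $\PP(\A_s)\to1$. On $\A_s$, Lemma~\ref{lem:data} gives $\|\hat V\|\le C/(Nh)+C\lb N/(Nh)^2\le C/\I$.

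We first express $\hat V$ in the basis $F$. For $u\neq0$, put
\[
c_u=(u,u^\top\hat\gamma),\qquad b=F^\top c_u,\qquad\psi(a)=\frac{1-2\lb}{a}+\frac{\lb(1-\lb)}{a^2}.
\]
Then $b_0=0$. Let $A$ be any $(p+1)\times p$ matrix whose range is complementary to $t_0$, and define
\begin{gather*}
G_A=A^\top(B-\lambda_0T)A,\qquad T_A=A^\top(T-Tt_0t_0^\top T)A,\\
V_A=(1-2\lb)G_A^{-1}+\lb(1-\lb)G_A^{-1}T_AG_A^{-1}.
\end{gather*}
Write $A=t_0z^\top+(t_1,\dots,t_p)R$, with $R$ invertible. Then $G_A=R^\top\diag(\lambda_j-\lambda_0)_{j\ge1}R$, $T_A=R^\top R$ and $A^\top c_u=R^\top(b_1,\dots,b_p)^\top$. It follows that
\begin{equation}\label{eq:inv}
\hat v\,(A^\top c_u)^\top V_A(A^\top c_u)=\hat v\sum_{j=1}^pb_j^2\,\psi(\lambda_j-\lambda_0)=u^\top\hat Vu,
\end{equation}
where the last equality is the special case $A=(I_p,0)^\top$.

\medskip\noindent\emph{Part (a).} All estimates are uniform in $u$ and in the data in $\A_s$. Let $\mathcal E=\{\|y\|_\tau^2\le C_1s\}$. In the coordinates $(y_1,\dots,y_p)$ the posterior density is proportional to $f(y)/y_0$. By Lemma~\ref{lem:loc}, $\Pi_0(\mathcal E)\to1$ and $q(y)/y_0\to1$ uniformly on $\mathcal E$. Up to $o(1)$ in total variation, we may thus use the density proportional to $1_{\mathcal E}(1+P)^{-m/2}(1-Q)^{-k/2}$.

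This density is the marginal of the joint law proportional to
\[
1_{\mathcal E}\exp\{-(S_1P-S_2Q)/2\}\ dy_1\cdots dy_p\ \chi^2_m(dS_1)\,\chi^2_k(dS_2).
\]
Given $y$, we have $S_1\sim\chi^2_m/(1+P)$ and $S_2\sim\chi^2_k/(1-Q)$. Put $\eta_1=h/\I$ and $\eta_2=1/(Nh)$. The coefficients of $y_j^2$ in $P$ and $Q$ are, respectively,
\[
\tau_j\frac{\lambda_j}{\nu a_j}\le C\eta_1\tau_j,\qquad\tau_j\frac{1-\lambda_j}{\nu a_j}\le C\eta_2\tau_j .
\]
On $\mathcal E$, therefore, $P\le Cs\eta_1$ and $Q\le Cs\eta_2\le C\delta^2$. Define $\tau_j'$ by $S_1P-S_2Q=\sum_j\tau_j'y_j^2$. Under the joint law,
\begin{align*}
\E\max_j|\tau_j'/\tau_j-1|&\le C\eta_1\E|S_1-m|+C\eta_2\E|S_2-k|\\
&\le C\bigl(\sqrt m\,\eta_1+sm\eta_1^2+\sqrt k\,\eta_2+sk\eta_2^2\bigr)\le C\delta,
\end{align*}
because $m\eta_1^2\le2/\I$ and $k\eta_2^2\le1/\I$. With probability tending to one, the maximum is at most $\sqrt\delta$. Given such $(S_1,S_2)$, the vector $(y_1,\dots,y_p)$ has the law $\N(0,\diag(1/\tau_j'))$ conditioned on $\mathcal E$. By Markov's inequality this Gaussian law gives $\mathcal E$ probability at least $1-Cp/s\to1$. Hence $b^\top y/(\sum_{j\ge1}b_j^2/\tau_j)^{1/2}$ is asymptotically standard normal, uniformly in $b$.

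Given $y$, the variable $b^\top\xi$ is centered normal with variance $\|b\|^2-(b^\top y)^2$. On $\mathcal E$ this equals $\{1+O(\delta^2)\}\|b\|^2$, since $b_0=0$. Also $\chi^2/\nu\to1$ in probability. Thus $b^\top x=b^\top y+\{1+o_{\Pi_0}(1)\}\|b\|\xi_*/\sqrt\nu$, with $\xi_*$ standard normal and independent of $y$. By \eqref{eq:lin},
\[
u^\top(\gamma-\hat\gamma)=-c_u^\top\theta=-\{1+o_{\Pi_0}(1)\}\sqrt{\nu\hat v}\ b^\top x .
\]
After division by $\{\hat v\sum_{j\ge1}b_j^2(\nu/\tau_j+1)\}^{1/2}$, this is asymptotically standard normal. Finally, $\lambda_j-\lambda_0=\{1+O(\delta)\}a_j$ and
\[
\frac{\lambda_j(1-\lambda_j)}{a_j^2}+1=\psi(a_j).
\]
Both terms of $\psi$ are nonnegative, so $\nu/\tau_j+1=\{1+O(\delta)\}\psi(\lambda_j-\lambda_0)$. Equation \eqref{eq:inv} now proves (a).

\medskip\noindent\emph{Part (b).} It suffices to consider an arbitrary deterministic sequence $u\ne0$. Take $A=J^{\star\top}$, whose range is $(d^\star)^\perp$. We have $J^\star U_\star=I_p$, so the singular values of $A$ lie in $[c,C]$. On $\A_s$, $d^{\star\top}\hat\theta=1+O(\delta)$, and we can write $\hat\theta=(d^{\star\top}\hat\theta)(\theta^\star-A\hat x)$. Multiplying by $U_\star^\top$ and by $A^\top(B-\lambda_0T)$ gives
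\begin{equation}\label{eq:xhat}
\hat\gamma-\gamma^\star=(d^{\star\top}\hat\theta)\,\hat x,\qquad\hat x=G_A^{-1}A^\top(B-\lambda_0T)\theta^\star .
\end{equation}

Let $\mathsf X$ be the $N\times p$ matrix with rows $(J^\star Z_{ei})^\top$, and let $\varepsilon$ be the vector of errors. By Assumption~\ref{ass:inv}, $\varepsilon\sim\N(0,v^\star I_N)$ is independent of $\mathsf X$. Let $\mathsf P_B\preceq\mathsf P_T$ be the orthogonal projections of $\R^N$ that define $B$ and $T$; both annihilate constants. Put $\kappa=\lambda_0-\lb$ and
\begin{align*}
G&=\mathsf X^\top(\mathsf P_B-\lb\mathsf P_T)\mathsf X,& T_1&=\mathsf X^\top\mathsf P_T\mathsf X,\\
z_1&=\mathsf X^\top(\mathsf P_B-\lb\mathsf P_T)\varepsilon,& z_2&=\mathsf X^\top\mathsf P_T\varepsilon .
\end{align*}
Then $G_A=G-\kappa T_1$ and $\hat x=(G-\kappa T_1)^{-1}(z_1-\kappa z_2)$. Given $\mathsf X$, the vectors $z_1$ and $z_2$ are centered normal with covariances $v^\star S$ and $v^\star T_1$, where
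\[
S=\mathsf X^\top(\mathsf P_B-\lb\mathsf P_T)^2\mathsf X=(1-2\lb)G+\lb(1-\lb)T_1 .
\]
Since $A^\top HA=NM$, Lemma~\ref{lem:data} and \eqref{eq:sand} show that $\A_s$ is contained in the $\mathsf X$-measurable event $\mathcal B=\{T_1\succeq cNI,\ G\succeq chT_1\}$. On $\mathcal B$ we also have $S\succeq G/2$, because $G\preceq(1-\lb)T_1$. Let $\sigma_u^2=v^\star u^\top G^{-1}SG^{-1}u$. Given $\mathsf X$ in $\mathcal B$, the variable $u^\top G^{-1}z_1/\sigma_u$ is exactly standard normal.

The number $\kappa$ depends on $\varepsilon$, so we control its effect through a power series. On $\A_s$, $|\kappa|\le C\delta h$ and
\[
u^\top\hat x=\sum_{i\ge0}\kappa^i\,u^\top(G^{-1}T_1)^iG^{-1}(z_1-\kappa z_2).
\]
A single congruence makes $T_1$ the identity and makes $G$ and $S$ diagonal. In that basis one sees that, on $\mathcal B$, the conditional standard deviations of $u^\top(G^{-1}T_1)^iG^{-1}z_1$ and $u^\top(G^{-1}T_1)^iG^{-1}z_2$ are at most $(ch)^{-i}\sigma_u$ and $2(ch)^{-i-1}\sigma_u$. Take absolute values in the series and replace $|\kappa|$ by $C\delta h$. On $\A_s$, this bounds $|u^\top\hat x-u^\top G^{-1}z_1|$ by a variable whose conditional mean on $\mathcal B$ is at most $C\delta\sigma_u$. With \eqref{eq:xhat}, we conclude that
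\begin{equation}\label{eq:clt}
u^\top(\hat\gamma-\gamma^\star)/\sigma_u\rightsquigarrow\N(0,1).
\end{equation}

It remains to compare $\sigma_u^2$ with $u^\top\hat Vu$. On $\A_s$, $A^\top Tt_0=\sqrt{\nu\hat v}\,J^\star\hat d=O(\delta\sqrt N)$, because $J^\star d^\star=0$. Thus $(1-C\delta^2)T_1\preceq T_A\preceq T_1$. Using the same diagonalization for $G_A=G-\kappa T_1$, we find
\[
(1-C\delta)G^{-1}SG^{-1}\preceq V_A\preceq(1+C\delta)G^{-1}SG^{-1},\qquad\|V_A\|\le\frac{C\psi(ch)}{N}\le\frac C\I .
\]
Moreover, $A^\top c_u=u-\rho^\star u^\top(\hat\gamma-\gamma^\star)$. By \eqref{eq:clt}, $\|V_A^{1/2}(A^\top c_u-u)\|=O_\PP(\sigma_u/\sqrt\I)=o_\PP(\sigma_u)$. Since $\hat v/v^\star\to1$ in probability, \eqref{eq:inv} gives $u^\top\hat Vu/\sigma_u^2\to1$ in probability. This proves the limit in (b). The coverage statement follows because, by (a), each fixed posterior quantile of $u^\top(\gamma-\hat\gamma)/\sqrt{u^\top\hat Vu}$ converges in probability to the corresponding normal quantile.\hfill$\square$

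\subsection*{Proof of Proposition \ref{prop:fail}}

We follow the classical argument for misspecified posteriors \citep{berk}. Put $a=n\Sigma_\mu$, $b=\gamma+K$, $u=(1,\gamma)$, and
\[
\Omega_e=\begin{pmatrix}\Sigma_e&b\Sigma_e\\ b\Sigma_e&1+b^2\Sigma_e\end{pmatrix},\qquad C_e=\Omega_e+auu^\top .
\]
After integrating $\mu_e$, environment $e$ contributes $n-1$ within-environment contrasts with density $\N(0,\Omega_e)$. It also contributes $\sqrt n\bar Z_e$, with a normal density of mean $\sqrt n(\bar X,\alpha+\gamma\bar X)$ and covariance $C_e$. Let $l_E(w,a)$ be the integrated log-likelihood divided by $E$. It is a smooth function of the parameters and of finitely many sample averages, and $\bar X\to0$. Almost surely, it therefore converges locally uniformly to a smooth limit $l(w,a)$. Since $|\Omega_e|=\Sigma_e$ and $|C_e|\ge a$, we also have $l_E(w,a)\le C_n-\frac12\log a$, for a constant $C_n$ free of $w$, $E$ and the data.

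Differentiate $l$ in $(\gamma,b)$ at the true value $(1,0)$, with $\alpha=0$. The within-environment terms have derivative zero. There, the true second moment of $\sqrt n\bar Z_e$ is $C_e+(n\mu_e^{\star2}-a)uu^\top$. A derivative $\partial l$ is thus the average over one period of
\[
\tfrac12(n\mu_e^{\star2}-a)\,u^\top C_e^{-1}(\partial C_e)C_e^{-1}u,\qquad
C_e^{-1}u=\frac{(1/\Sigma_e,\,1)}{1+a(1+1/\Sigma_e)} .
\]
This gives
\[
\nabla_{\gamma,b}\,l(w^\star,a)=\frac{n-a}{2(1+2a)^2}\,(2a,1)-\frac{a}{2(1+3a)^2}\,(3a,1).
\]
At $a=0$ the gradient is $(0,n/2)$. For $a>0$ the two vectors are linearly independent and the second coefficient is nonzero. So the gradient never vanishes.

Let $a_0$ maximize $l(w^\star,\cdot)$ over the support $\mathcal S$ of the prior of $a$; it exists by the bound for large $a$. There are $w'$ and $\eta>0$ with $l(w',a_0)\ge l(w^\star,a_0)+3\eta$. By local uniform convergence and the same bound, there is a neighborhood $U$ of $w^\star$ such that eventually $l_E\le l(w^\star,a_0)+\eta$ on $U\times\mathcal S$. Likewise, eventually $l_E\ge l(w^\star,a_0)+2\eta$ on a fixed neighborhood of $(w',a_0)$, which has some prior mass $\pi'>0$. The posterior probability of $U$ is then at most $\ee^{-\eta E}/\pi'$.\hfill$\square$

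\section*{Supplement B: computational complements}

\subsection*{Closed form of the posterior}

We prove Proposition~\ref{prop:form}. The matrix $D$ obtained by placing the row $\theta^\top$ below $J$ has determinant one, and $Dd=(0,\dots,0,1)^\top$. In the fitted model, $\theta^\top Z_{ei}\sim\N(\alpha,v)$ and $JZ_{ei}\sim\N_p(\mu_e-\rho\alpha,\Psi)$ are independent. Integrating the $\mu_e$ and then $\mu_\circ$ leaves a likelihood proportional to
\begin{multline*}
v^{-N/2}\exp\Bigl\{-\frac{\theta^\top T\theta+N(\alpha-\theta^\top\bar Z)^2}{2v}\Bigr\}\\
\times|\Psi|^{-m/2}\exp\{-\tfrac12\tr(\Psi^{-1}JWJ^\top)\}\ |\Lambda|^{-k/2}\exp\{-\tfrac12\tr(\Lambda^{-1}JBJ^\top)\}.
\end{multline*}
Together with \eqref{eq:prior}, this gives (c). For any symmetric $S$, the last diagonal cofactor of $DSD^\top$ is $|JSJ^\top|=d^\top\adj(S)d$. In particular, $JBJ^\top\succ0$ for almost every $(\gamma,\rho)$. Since $m,k\ge p$, we can integrate $\alpha,v,\Psi,\Lambda$ to obtain
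\begin{equation}\label{eq:marg}
(\theta^\top T\theta)^{-\nu/2}\,\{d^\top\adj(W)d\}^{-m/2}\,\{d^\top\adj(B)d\}^{-k/2}\,q(y)\ d\gamma\,d\rho .
\end{equation}

Let $\tilde x$ be the unit vector proportional to $F^{-1}\theta$ with $\tilde x^\top y>0$, and put $\iota=(F\tilde x)_Y$. Then
\[
\theta=F\tilde x/\iota,\qquad d=\iota F^{-\top}y/(\tilde x^\top y).
\]
On a hyperplane $\{z:l^\top z=1\}$ of $\R^{p+1}$, consider Euclidean surface measure divided by $\|l\|$. Central projection onto the unit sphere turns it into $|l^\top z|^{-p-1}$ times surface measure. Both $d\gamma$, on $\{\theta_Y=1\}$, and $d\rho$, on $\{d:\theta^\top d=1\}$, are measures of this kind, and the linear changes of coordinates multiply them only by constants. Hence
\[
d\gamma\,d\rho\ \propto\ |\iota|^{-p-1}d\tilde x\cdot|\iota|^{p+1}(\tilde x^\top y)^{-p-1}dy .
\]
Substitute in \eqref{eq:marg}. The powers of $\iota$ cancel because $\nu=m+k$, and the two quadratic forms in $y$ are proportional to $1+P(y)$ and $1-Q(y)$. The joint density is therefore proportional to
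\[
(\tilde x^\top y)^{\nu-p-1}f(y).
\]
Its integral over $\tilde x$ is a constant multiple of $f(y)$, which gives (a). The vector $\chi y+\xi$ has density proportional to $(z^\top y)^{\nu-p-1}\ee^{-\|z\|^2/2}$ on $\{z^\top y>0\}$. Its direction thus has the conditional law of $\tilde x$, which gives (b).

It remains to show that $f$ is integrable. When $\lambda_0=0$, as happens for $E=p+1$, the factor $(1-Q)^{-k/2}$ is singular, and the constraint $\Lambda\succ\Psi$ removes the singularity. With $\ell=\ell(y)$ as in \eqref{eq:ell}, choose $l\ne0$ such that $l^\top(JWJ^\top)^{-1}l=\ell\,l^\top(JBJ^\top)^{-1}l$. The constraint implies $l^\top\Lambda^{-1}l\le l^\top\Psi^{-1}l$. Thus, for independent chi-squared variables,
\[
q(y)\le\PP(\chi^2_k\le\ell\chi^2_m)\le(\ee\ell/k)^{k/2}\,\E(\chi^2_m)^{k/2}\le(\ee\ell/\lb)^{k/2}.
\]
Here we used $\PP(\chi_k^2\le t)\le(\ee t/k)^{k/2}$ and $\E(\chi^2_m)^{k/2}\le(m+k)^{k/2}$.

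Put $R=\sum_{j\ge1}y_j^2/\lambda_j$, so that $1-Q=y_0^2+\lambda_0R$. If $R>0$, the vector
\[
z=(-R,\ y_0y_1/\lambda_1,\dots,y_0y_p/\lambda_p)
\]
is orthogonal to $y$. In \eqref{eq:ell} it has numerator $R(1-Q)$ and denominator at least $(1-\lambda_0)R^2$. Hence $\ell\le(1-Q)/\{(1-\lambda_0)R\}$. Combining this with $q\le1$ and $1-Q\ge y_0^2$, we get
\begin{equation}\label{eq:qbound}
q(y)(1-Q)^{-k/2}\le\max\Bigl\{y_0^2,\frac{(1-\lambda_0)\lb R}{\ee}\Bigr\}^{-k/2}
\le\Bigl(\frac{2\ee}{1-\lambda_0}\Bigr)^{k/2}(y_0^2+\lb R)^{-k/2}.
\end{equation}
This also holds when $R=0$. Since $y_0^2+\lb R\ge\lb$ and $P\ge0$, the function $f$ is bounded. It is positive on the open half sphere, so $\Pi_0$ is proper.\hfill$\square$

\subsection*{The prior in the original coordinates}

Lebesgue measure on the covariance matrix of $(X,\varepsilon)$ equals both $v^p\,dv\,d\rho\,d\Psi$ and $|\Sigma|\,d\Sigma\,dK\,d\sigma^2$, and the determinant of that matrix is $v|\Psi|=\sigma^2|\Sigma|$. The prior \eqref{eq:prior} is therefore proportional to
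\[
\frac{|\Sigma|^{1/2}\sigma^{-p}\,dK}{(1+K^\top\Sigma K/\sigma^2)^{(p+1)/2}}\cdot
\frac{|\Sigma|^{1/2}\,d\gamma}{\sigma^p}\cdot d\alpha\,d\mu_\circ\cdot
\frac{d\sigma^2}{\sigma^2}\cdot\frac{d\Sigma}{|\Sigma|^{(p+1)/2}}\cdot\frac{d\Sigma_\mu}{|\Psi+n\Sigma_\mu|^{(p+1)/2}} .
\]
The first factor is a multivariate Cauchy law for $K$ with scale matrix $\sigma^2\Sigma^{-1}$.

\begin{thebibliography}{99}\small

\bibitem[Anderson and Rubin(1949)]{ar}
Anderson, T.~W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Annals of Mathematical Statistics} 20, 46--63.

\bibitem[Bekker(1994)]{bekker}
Bekker, P.~A. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica} 62, 657--681.

\bibitem[Bekker and van der Ploeg(2005)]{bvdp}
Bekker, P.~A. and van der Ploeg, J. (2005). Instrumental variable estimation based on grouped data. \emph{Statistica Neerlandica} 59, 239--267.

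\bibitem[Berk(1966)]{berk}
Berk, R.~H. (1966). Limiting behavior of posterior distributions when the model is incorrect. \emph{Annals of Mathematical Statistics} 37, 51--58.

\bibitem[Cai and Zhang(2018)]{cz}
Cai, T.~T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Annals of Statistics} 46, 60--89.

\bibitem[Chamberlain and Imbens(2004)]{ci}
Chamberlain, G. and Imbens, G. (2004). Random effects estimators with many instrumental variables. \emph{Econometrica} 72, 295--306.

\bibitem[Chao and Swanson(2005)]{cs}
Chao, J.~C. and Swanson, N.~R. (2005). Consistent estimation with a large number of weak instruments. \emph{Econometrica} 73, 1673--1692.

\bibitem[Davidson and Szarek(2001)]{ds}
Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland.

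\bibitem[Garc\'ia Meixide and R\'ios Insua(2024)]{gi}
Garc\'ia Meixide, C. and R\'ios Insua, D. (2024). Generative Invariance. arXiv:2402.15502.

\bibitem[Garc\'ia Meixide and R\'ios Insua(2025)]{source}
Garc\'ia Meixide, C. and R\'ios Insua, D. (2025). Predictive posteriors under hidden confounding. arXiv:2507.05170.

\bibitem[Hausman et~al.(2012)]{hausman}
Hausman, J.~A., Newey, W.~K., Woutersen, T., Chao, J.~C. and Swanson, N.~R. (2012). Instrumental variable estimation with heteroskedasticity and many instruments. \emph{Quantitative Economics} 3, 211--255.

\bibitem[Koles\'ar(2018)]{kolesar}
Koles\'ar, M. (2018). Minimum distance approach to inference with many instruments. \emph{Journal of Econometrics} 204, 86--100.

\bibitem[Mikusheva and Sun(2022)]{ms}
Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. \emph{Review of Economic Studies} 89, 2663--2686.

\bibitem[Neyman and Scott(1948)]{ns}
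Neyman, J. and Scott, E.~L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.

\bibitem[Schur et~al.(2026)]{schur}
Schur, F., Pfister, N., Ding, P., Mukherjee, S. and Peters, J. (2026). Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.

\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Vershynin(2018)]{vershynin}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wu et~al.(2025)]{wu}
Wu, L., Yin, M., Wang, Y., Cunningham, J.~P. and Blei, D.~M. (2025). Bayesian invariance modeling of multi-environment data. arXiv preprint.

\bibitem[Zellner and Siow(1980)]{zs}
Zellner, A. and Siow, A. (1980). Posterior odds ratios for selected regression hypotheses. In \emph{Bayesian Statistics}, 585--603. Valencia University Press.

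\bibitem[Zhang et~al.(2026)]{beir}
Zhang, R., Shen, J. and Zhang, Y. (2026). Bayesian environment invariant regression. arXiv:2604.25754.

\end{thebibliography}
\end{document}
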